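# Sliced-Wasserstein Flows with Arbitrary Targets: Error Bounds Uniform in the Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

The sliced-Wasserstein flow algorithm of Liutkus et al. (2019) moves particles along one-dimensional transport maps and adds Gaussian noise of level $\lambda$. Its original error guarantee requires infinitely many particles, a Lipschitz drift, and a horizon of order $\lambda$. We prove a guarantee without these restrictions. In dimension $d\ge4$, with $N$ particles, step-size $h$ and a single fresh direction per iteration, the algorithm follows the flow to accuracy $N^{-1/2}+h^{1/2}$, up to a logarithmic factor, on any fixed time interval. The constant is uniform in the noise level, including $\lambda=0$. The result covers every finite dataset with a Gaussian source, and every compactly supported target with a source of Laplace or logistic type. In the same generality, we prove that the flow is unique. For $\lambda>0$, we also obtain a total variation bound with no variance floor. The proofs combine the smoothing effect of spherical averages with a volume estimate for approximate trajectories.

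## 1. Introduction

Implicit generative modeling seeks to turn samples of a simple source measure $\mu_0$ into samples of a target measure $\nu$ that is known through data. Most methods train a parametric map. Building on Bonnotte (2013), Liutkus et al. (2019) proposed a nonparametric alternative, the sliced-Wasserstein flow (SWF) algorithm. It uses particles to simulate the Wasserstein gradient flow of $\frac12\mathcal{SW}_2^2(\cdot,\nu)+\lambda\mathcal H$, where $\mathcal{SW}_2$ is the sliced-Wasserstein distance and $\mathcal H$ is the negative entropy.

Their finite-time guarantee, Theorem 3 of that paper, compares the flow $\mu_T$ with the law $\bar\mu_K$ of an infinite-particle Euler scheme at time $T=Kh$:

$$
\|\bar\mu_K-\mu_T\|_{\rm TV}^2\le \frac{CT}{1-L_0^2T/(8\lambda)}\Big(h+\frac{h^2+\delta_0}{\lambda}\Big),\qquad T<\frac{8\lambda}{L_0^2}.\tag{1}
$$

Here $L_0$ is an assumed Lipschitz constant for the drift and its Monte Carlo estimator, and $\delta_0$ measures the variance of the estimator. This leaves out the regime in which the algorithm is used. For a finite dataset with at least two distinct points, the estimator is discontinuous. The experiments use finitely many particles, and those on real data take $\lambda=0$. Moreover, the term $\delta_0$ does not vanish with $h$.

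Later work has mostly concerned long-time behavior. Cozzi and Santambrogio (2025) and Thurin et al. (2026) prove convergence results for Gaussian targets, while Choi and Seo (2026) show that the noiseless flow need not reach its target. General results on mean-field Langevin dynamics (Suzuki et al., 2023) treat particles and stochastic gradients, but require Lipschitz drifts and degenerate as $\lambda\to0$.

Two recent papers are closest to this study. Ito and Dong (2026) bound the squared Wasserstein error of a noiseless infinite-particle scheme by $O(h)$, assuming a Lipschitz stability estimate along its trajectories. Cozzi and Santambrogio (2026) prove that the drift is Lipschitz, and the noiseless flow unique among bounded densities, when the projected densities and distribution functions of the target satisfy $\nu_\theta\ge c\min(F_\theta,1-F_\theta)^\alpha$ with $\alpha<(d-1)/d$. Their result holds in low dimensions too, and for all bounded source densities with finite second moment. It excludes finite datasets and targets made of well-separated clusters.

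In this study, we ask only that the target be compactly supported. We assume instead that $d\ge4$ and that the source, which the user chooses, is sufficiently spread out. We prove that the flow is well posed, and we bound the error of the fully discrete particle algorithm on any finite horizon, uniformly in $\lambda$. We then deduce a total variation bound of the type (1), with no Lipschitz assumption, no relation between $T$ and $\lambda$, and no variance floor.

## 2. Technical Background

### 2.1. The sliced-Wasserstein flow

Let $d\theta$ be the uniform probability measure on $\mathbb S^{d-1}$. For a probability measure $\mu$, put $F^\mu_\theta(q)=\mu\{x:\theta\cdot x\le q\}$. Let $Q_\theta(u)=\inf\{q:F_\theta^\nu(q)\ge u\}$ be the projected quantile function of the target, with $Q_\theta(0)=Q_\theta(0+)$. The drift is

$$
v(x,\mu)=-\frac xd+\int Q_\theta\big(F_\theta^\mu(\theta\cdot x)\big)\,\theta\,d\theta ,
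$$

and the flow $(\mu_t)$ is defined by

$$
X_t=X_0+\int_0^t v(X_s,\mu_s)\,ds+\sqrt{2\lambda}\,W_t,\qquad \mu_t=\operatorname{Law}(X_t).\tag{2}
$$

A *solution* is a continuous process satisfying (2) pathwise, where $W$ is a standard Brownian motion independent of $X_0\sim\mu_0$.

### 2.2. The particle algorithm

Let $(X_0^i,W^i)_{i\le N}$ be independent copies of $(X_0,W)$. Starting from $\bar X_0^i=X_0^i$, the algorithm iterates

$$
\bar X^i_{k+1}=\bar X^i_k+h\,\hat v_k(\bar X_k^i)+\sqrt{2\lambda}\,\big(W^i_{(k+1)h}-W^i_{kh}\big),\tag{3}
$$

$$
\hat v_k(x)=\frac1{N_\theta}\sum_{n=1}^{N_\theta}\Big[Q_{\theta_{k,n}}\big(F^{\bar\mu_k}_{\theta_{k,n}}(\theta_{k,n}\cdot x)\big)-\theta_{k,n}\cdot x\Big]\theta_{k,n},
$$

where $\bar\mu_k$ is the empirical measure of the particles. We also allow $N=\infty$, which means one particle with $\bar\mu_k=\operatorname{Law}(\bar X_k^1)$. This is the scheme in (1).

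The directions are uniform, shared by all particles, and independent of the initial points and Brownian motions. They are *fresh* if all the $\theta_{k,n}$ are independent. They are *fixed* if $N_\theta$ independent directions are drawn once and reused. We write $\Sigma_k=N_\theta^{-1}\sum_n\theta_{k,n}\theta_{k,n}^\top$.

## 3. Guarantees for Sliced-Wasserstein Flows with Arbitrary Targets

### 3.1. Construction of the flow

We use two assumptions.

**H1.** The dimension satisfies $d\ge4$, and $\nu$ is supported in $\overline B(0,R)$ for some $R>0$.

**H2.** The source has a density $\rho_0$, and one of the following holds for some positive constants.

- **(a)** $c_0w\le\rho_0\le C_0w$, where $w=e^{-V}$ and $V$ is convex and globally Lipschitz, with $\min V=0$.
- **(b)** $\nu$ has finite support, $\rho_0$ is bounded away from zero on every ball, and $\rho_0\le C_0w$ with $w(x)=e^{-c_0|x|}$.

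Case (a) contains Laplace and logistic sources and puts no further condition on $\nu$. Case (b) contains Gaussian sources with arbitrary finite datasets.

**Theorem 1.** *Assume H1 and H2. For every $\lambda\ge0$, equation (2) has a strong solution on $[0,\infty)$, which is unique pathwise and in law.*

All proofs are in the supplementary document.

### 3.2. Finite-time analysis for the particle algorithm

Fix $T,\lambda_0>0$. Below, constants depend only on $d,R,\mu_0,T,\lambda_0$ and, in case (b), on the smallest atom of $\nu$. In case (a), they are therefore the same for all targets in $\overline B(0,R)$. For $h\in(0,1]$, set $K=\lfloor T/h\rfloor$, $\Gamma=\log(e/h)$ and

$$
\Delta=\frac1{\sqrt N}+h+\sqrt{\lambda h}+
\begin{cases}\sqrt{h/N_\theta}&\text{for fresh directions,}\\ 1/\sqrt{N_\theta}&\text{for fixed directions.}\end{cases}
$$

Let $X^i$ be the solution of (2) driven by $(X_0^i,W^i)$. The following is our main result.

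**Theorem 2.** *Assume H1 and H2. For all $\lambda\in[0,\lambda_0]$, $h\in(0,1]$, $N_\theta\ge1$ and $1\le N\le\infty$,*

$$
\mathbb E\max_{k\le K}\,\sup_{\theta,q}\big|F_\theta^{\bar\mu_k}(q)-F_\theta^{\mu_{kh}}(q)\big|
+\max_{k\le K}\mathbb E\big|\bar X_k^1-X^1_{kh}\big|\le C\,\Gamma^{3/2}\Delta .
$$

**Corollary 1.** *Assume H1 and H2, and use fresh directions. There is $c>0$ such that, for $\varepsilon\in(0,1)$, $h=c\varepsilon^2/\log^3(e/\varepsilon)$ and $N\ge1/h$, the error in Theorem 2 is at most $\varepsilon$ for all $\lambda\in[0,\lambda_0]$ and $N_\theta\ge1$.*

At $\lambda=0$, none of the exponents in $\Delta$ can be improved. The term $N^{-1/2}$ is the sampling error at $k=0$. For the others, take $\nu=\delta_0$, $Kh=1$ and $h\le1/2$, so that $X_1=e^{-1/d}X_0$ and $\bar X_{k+1}=(I-h\Sigma_k)\bar X_k$.

- With fresh directions and given $X_0$, the vector $\bar X_K$ has mean $(1-h/d)^KX_0$ and variance of order $|X_0|^2h/N_\theta$. By Burkholder's inequality, its fourth central moment is $O(|X_0|^4h^2/N_\theta^2)$. Hölder's inequality gives $\mathbb E|\bar X_K-X_1|\ge c(h+\sqrt{h/N_\theta})$.
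- With fixed directions, the map $u\mapsto(1-hu)^K$ is uniformly bi-Lipschitz on $[0,1]$. The error is thus at least $c\,\mathbb E|(\Sigma_0-I/d)X_0|-Ch\ge cN_\theta^{-1/2}-Ch$.

### 3.3. Total variation

**Theorem 3.** *In the setting of Theorem 2, let $\lambda>0$. Then*

$$
\max_{k\le K}\big\|\operatorname{Law}(\bar X_k^1)-\mu_{kh}\big\|_{\rm TV}^2\le C\,\Gamma^{d+3}\,\frac{\Delta^2}{\lambda}.
$$

*For fresh directions, the right-hand side is of order*

$$
\Gamma^{d+3}\Big(h+\frac{h^2+h/N_\theta+1/N}{\lambda}\Big).
$$

In (1), $\delta_0$ is of order $1/N_\theta$. At the price of a logarithmic factor, Theorem 3 multiplies this term by $h$. It also holds for every horizon and for finitely many particles.

### 3.4. Outline of the proofs

Each error made by the algorithm can be viewed as a small shift in the arguments of the one-dimensional transport maps. We therefore study all trajectories allowed by shifts of size $\varepsilon$. Individual trajectories may separate by much more than $\varepsilon$. Proposition S1 shows that the starting points from which they can reach a given hyperplane nevertheless have local volume $O(\varepsilon)$. Since the drift depends on a measure only through the masses of half-spaces, this closes a stability argument.

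Several ingredients have precedents. The Fourier estimate is a version of the classical smoothing property of the Radon transform (Falconer, 1980; Oberlin and Stein, 1982). Integrating a maximal function along trajectories follows Crippa and De Lellis (2008). Linear expansive flows are studied by Bouchut et al. (2005) and Lions and Seeger (2023), and Carrillo et al. (2019) use thickened discontinuities in mean-field limits. Theorem 3 uses the Girsanov method of Dalalyan (2017) and Raginsky et al. (2017), as does (1), with a shift in the spirit of Arnaudon et al. (2006).

## 4. Conclusion and Future Directions

We showed that the SWF algorithm approximates a unique flow without help from the noise or from regularity of the target. The bounds measure the distance to the flow, and do not assert that the flow converges to $\nu$.

Three questions remain: (i) the dimensions $d=2,3$, where our smoothing estimates are insufficient; (ii) Gaussian sources with general targets of infinite support; and (iii) the dependence of the constants on $d$ and $T$, which we have not tracked. We do not claim that the term $\sqrt{\lambda h}$ or the logarithms are necessary.

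---

# Supplementary Document

## S1. A volume estimate for approximate trajectories

In this section $d\ge4$, and constants depend only on $d$, $T$ and a bound $R_1>0$, unless indicated otherwise.

**Definition S1.** A *profile* is a Borel function $f_{s,\theta}(q)$ on $[0,T]\times\mathbb S^{d-1}\times\mathbb R$ that is nondecreasing in $q$ and satisfies $|f|\le R_1$. It defines the compact convex sets

$$
\mathcal V_s(x,r)=\Big\{\int a(\theta)\,\theta\,d\theta:\ f_{s,\theta}(\theta\cdot x-r)\le a(\theta)\le f_{s,\theta}(\theta\cdot x+r)\Big\}.
$$

A *path with tolerance* $(\varepsilon_s)$ is an absolutely continuous curve such that $\dot x_s\in\mathcal V_s(x_s,\varepsilon_s)$ for almost every $s$.

Paths are $R_1$-Lipschitz. If $\inf_s\varepsilon_s\ge r>0$, mollifying $f$ with a kernel supported in $[-r,r]$ gives a Lipschitz field whose integral curves are paths. Consequently, paths can be extended in time. Also, the set reachable from a point at time $t$ is connected: follow any path until time $s$, then follow the mollified field, and vary $s$ over $[0,t]$.

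Our aim is the following estimate.

**Proposition S1.** *There is $C_*$ such that, for each $\kappa\in(0,1]$, some $\delta=\delta(\kappa,d,T,R_1)>0$ has the following property. Take any profile, $t\le T$, $\varepsilon>0$, hyperplane $H$ and unit cube $D$. Consider the paths with tolerance $\kappa\varepsilon$ before time $t-\delta$ and tolerance $\varepsilon$ afterwards. The points of $D$ from which such a path ends, at time $t$, within distance $\kappa\varepsilon$ of $H$ have outer Lebesgue measure at most $C_*\kappa\varepsilon$.*

It will be essential that $C_*$ does not depend on $\kappa$.

### S1.1. Smoothing estimates

Fix $\kappa\in(0,1]$ and $\varepsilon\in(0,1)$, and put $\ell=\varepsilon^{4/5}$. Take $\varepsilon$ small enough that $\ell^{4/3}\le\kappa\varepsilon$. Let $\varphi(y)=e^{-y}/(1+e^{-y})^2$ be the logistic density, and let $f^r=f*(r^{-1}\varphi(\cdot/r))$. Omitting the time index, define

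$$
b^r(x)=\int f^r_\theta(\theta\cdot x)\,\theta\,d\theta,\qquad
g^r(x)=\operatorname{div}b^r(x)=\frac1r\iint\varphi\Big(\frac{\theta\cdot x-q}r\Big)df_\theta(q)\,d\theta,
$$

and $G=\sup_{r\ge\kappa\varepsilon}g^r$. We have $0\le g^r\le R_1/r$. Since $\varphi\ge\varphi(1)$ on $[-1,1]$,

$$
\int\big[f_\theta(\theta\cdot x+r)-f_\theta(\theta\cdot x-r)\big]d\theta\le Crg^r(x).\tag{S1}
$$

The inequality $\int_{|y|}^\infty\varphi\le2\varphi(y)$ gives $|f-f^r|\le2r(f^r)'$. Hence

$$
|u-b^r(x)|\le Crg^r(x)\qquad\text{for }u\in\mathcal V(x,r).\tag{S2}
$$

For $u\in\mathcal V(x,\varepsilon)$ and $u'\in\mathcal V(x',\varepsilon)$, we also have

$$
|u-u'|\le C(|x-x'|+\varepsilon)\,G(x),\tag{S3}
$$

$$
(x-x')\cdot(u-u')\ge-C\varepsilon^2G(x).\tag{S4}
$$

Inequality (S3) is (S1) with $r=|x-x'|+\varepsilon$. In (S4), directions with $|\theta\cdot(x-x')|\ge2\varepsilon$ contribute nonnegatively by monotonicity, and the others are bounded using (S1) with $r=3\varepsilon$. The constants in (S1)–(S4) are absolute.

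We say that a measure $m$ has *dimension $\alpha$* if its total mass is at most $C$ and $m(B(x,\varrho))\le C\varrho^\alpha$ for all $x$ and all $\varrho\ge\ell$. It then has every smaller positive dimension as well.

**Lemma S1.** *Let $\psi$ be a Schwartz function on $\mathbb R$ with zero integral. Let $(\pi_\theta)$ be a measurable family of signed measures of total variation at most one, and set*

$$
u_r(x)=\iint\psi\Big(\frac{\theta\cdot x-q}r\Big)\pi_\theta(dq)\,d\theta .
$$

*If $p\ge2$ and $m$ has dimension $\alpha<2p$, then $\|u_r\|_{L^p(m)}\le C_{\psi,\alpha,p}\,(r\vee\ell)^{\alpha/p}$.*

*Proof.* By Fourier inversion,

$$
u_r(x)=\frac1{2\pi}\iint r\hat\psi(r\xi)\,\hat\pi_\theta(\xi)\,e^{i\xi\theta\cdot x}\,d\xi\,d\theta .
$$

For $\varrho\in2^{\mathbb Z}r$, let $u^{(\varrho)}$ be the contribution of $1/\varrho\le|\xi|<2/\varrho$. On this range, $|r\hat\psi(r\xi)|\le C\varrho\, a_\varrho$ with $a_\varrho=\min(r/\varrho,\varrho/r)^2$. In polar coordinates, the $d$-dimensional Fourier transform of $u^{(\varrho)}$ is thus bounded by $C\varrho^da_\varrho$ and supported in $\overline B(0,2/\varrho)$. It follows that

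$$
\|u^{(\varrho)}\|_\infty\le Ca_\varrho,\qquad \|u^{(\varrho)}\|_{L^2(\mathbb R^d)}^2\le C\varrho^da_\varrho^2 .
$$

Take a Schwartz function $\chi$ with $\hat\chi=1$ on $\overline B(0,2)$, and put $\chi_\varrho=\varrho^{-d}\chi(\cdot/\varrho)$. Then $u^{(\varrho)}=u^{(\varrho)}*\chi_\varrho$, so $|u^{(\varrho)}|^2\le C|u^{(\varrho)}|^2*|\chi_\varrho|$. Tiling by cubes of side $\varrho$ gives

$$
\sup_y\int|\chi_\varrho(x-y)|\,m(dx)\le C\varrho^{-d}(\varrho\vee\ell)^\alpha .
$$

Therefore $\int|u^{(\varrho)}|^p\,dm\le Ca_\varrho^p(\varrho\vee\ell)^\alpha$. Take $p$-th roots and sum over $\varrho$, using $\alpha/p<2$. ∎

After division by $2R_1$, the entries of $r^2\nabla^2b^r$, $r\partial_rb^r$ and $r^2\partial_rg^r$ all have the form $u_r$. The respective kernels are $\varphi'$, $-y\varphi$ and $-(y\varphi)'$.

Since $G\le R_1+\int_{\kappa\varepsilon}^1|\partial_rg^r|\,dr$, we obtain, for $m$ of dimension $\alpha$,

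$$
\|G\|_{L^p(m)}\le CR_1\Big(1+\frac{\ell^{\alpha/p}}{\kappa\varepsilon}\Big)\le CR_1,
\qquad(\alpha,p)\in\{(3,2),(4,3)\}.\tag{S5}
$$

**Lemma S2.** *Let $(x^j)$ be a measurable family of paths on $[0,t]$ with tolerance $\varepsilon$, indexed by a measure space $(J,m)$. Suppose that the image of $m$ under $j\mapsto x_t^j$ has dimension $d-1$. Then, for $0\le t_0\le t$,*

$$
\int\min\Big(1,\int_{t_0}^tG_s(x_s^j)\,ds\Big)m(dj)\le CR_1(t-t_0).
$$

*Here $C$ depends only on $d$ and on the constant in the dimension hypothesis.*

*Proof.* Let $J_s=\{j:\int_s^tG_{s'}(x^j_{s'})\,ds'\le1\}$. For $j\in J_s$ and any $j'$, (S3) and Gronwall's lemma give

$$
|x_t^j-x_t^{j'}|\le C(|x_s^j-x_s^{j'}|+\varepsilon).
$$

Thus the image $m_s$ of $m|_{J_s}$ under $j\mapsto x_s^j$ has dimension $d-1\ge3$. The quantity to be bounded equals $\int_{t_0}^t\int G_s\,dm_s\,ds$, so (S5) concludes the proof. ∎

### S1.2. Linear systems

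**Lemma S3.** *Let $M_s$ be bounded measurable matrices with nonnegative trace, and put $I(s)=\int_0^s\operatorname{tr}M$. Let $e_s\ge0$ be integrable and let $n$ be a unit vector. Consider the absolutely continuous curves on $[0,t]$ such that*

$$
|z_s|\le\varrho,\qquad|\dot z_s-M_sz_s|\le e_s,\qquad|n\cdot z_t|\le a .
$$

*Their starting points form a set of volume at most $C_d\,\varrho^{d-1}\big(a+\int_0^te^{-I(s)}e_s\,ds\big)$.*

*Proof.* Let $\dot\Phi=M\Phi$, with $\Phi_0$ the identity, so that $\det\Phi_s=e^{I(s)}$. Let $\mathcal K_s\subset\overline B(0,\varrho)$ be the convex set of values $z_s$ of curves satisfying the constraints on $[s,t]$. For $s'<s$,

$$
\Phi_s\Phi_{s'}^{-1}\mathcal K_{s'}\subset\mathcal K_s+\overline B(0,r),\qquad r=e^{\|M\|_\infty(s-s')}\int_{s'}^se_{u}\,du .
$$

Steiner's formula and the monotonicity of intrinsic volumes show that adding this ball increases the volume by at most $|B(0,\varrho+r)|-|B(0,\varrho)|$. Hence

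$$
e^{-I(s')}|\mathcal K_{s'}|\le e^{-I(s)}\big(|\mathcal K_s|+C_d\,r(\varrho+r)^{d-1}\big).
$$

Sum over a partition of $[0,t]$, let its mesh tend to zero, and use $|\mathcal K_t|\le C_d\,a\varrho^{d-1}$. ∎

### S1.3. Proof of Proposition S1

We proceed in four steps. In the first three, $\delta=\kappa$, the number $\varepsilon$ is small in terms of $\kappa$, and paths have the tolerance $\varepsilon_s\in\{\kappa\varepsilon,\varepsilon\}$ of the statement.

**(1) Linearization.** Let $c_1^2=1+2C$, with $C$ from (S4). Define

$$
\beta_s(x)=\sup_{|y-x|\le c_1\ell}\Big[\ell^2|\nabla^2b_s^\ell|+\sum_{r\in\{\kappa\varepsilon,\varepsilon\}}\big(|b_s^r-b_s^\ell|+\varepsilon|g_s^r-g_s^\ell|\big)\Big](y).
$$

By (S2), Taylor's formula and $\varepsilon\le\ell$, every $u\in\mathcal V_s(y,\varepsilon_s)$ with $|y-x|\le c_1\ell$ satisfies

$$
|u-b_s^\ell(x)-\nabla b_s^\ell(x)(y-x)|\le C\big(\varepsilon_sg_s^\ell(x)+\beta_s(x)\big).\tag{S6}
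$$

Let $(x_j)$ be $\ell$-separated points within distance $R_1T$ of $D$. For any choice of $y_j\in\overline B(x_j,c_1\ell)$, the measure $\ell^d\sum_j\delta_{y_j}$ has dimension $d\ge4$. Apply (S5), and Lemma S1 with $(\alpha,p)=(19/5,2)$, writing the differences in $\beta$ as integrals of $\partial_rb^r$ and $\partial_rg^r$. This gives

$$
\ell^d\sum_jG_s(x_j)^3\le C,\qquad \ell^d\sum_j\beta_s(x_j)^2\le C_\kappa\,\ell^{19/5}\log^2(1/\varepsilon).\tag{S7}
$$

**(2) Irregular paths.** Call a path *regular* if

$$
\int_0^tG_s(x_s)\,ds<(\ell/\varepsilon)^2\qquad\text{and}\qquad\int_0^t\beta_s(x_s)\,ds<\kappa\varepsilon .
$$

Let $E\subset D$ be the set of points from which some irregular path starts. Choose a maximal $c_1\ell$-separated subset of $E$, and an irregular path $x^j$ from each of its points. Let $t_j$ be the first time at which one of the two integrals reaches its threshold.

By (S4), for $i\ne j$ and $s\le t_i\wedge t_j$,

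$$
|x_s^i-x_s^j|^2\ge c_1^2\ell^2-2C\varepsilon^2(\ell/\varepsilon)^2=\ell^2 .
$$

Thus (S7) applies, at each time $s$, to the paths with $t_j\ge s$. For each $j$, Hölder's inequality gives

$$
1\le C\int_0^{t_j}\Big[(\varepsilon/\ell)^6G_s(x_s^j)^3+(\kappa\varepsilon)^{-2}\beta_s(x_s^j)^2\Big]ds .
$$

Summing over $j$ and using maximality, we obtain

$$
|E|\le C\ell^d\,\#\{j\}\le C\varepsilon^{6/5}+C_\kappa\,\varepsilon^{26/25}\log^2(1/\varepsilon)\le\kappa\varepsilon
$$

for $\varepsilon\le\varepsilon_*(\kappa)$.

**(3) Regular paths.** Consider the regular paths that start in $D$ and end within $\kappa\varepsilon$ of $H$. Choose among them paths $x^j$ whose endpoints form a maximal $\ell$-separated set. These endpoints lie in a bounded part of a slab of width at most $2\ell$. Therefore $\ell^{d-1}\sum_j\delta_{x_t^j}$ has dimension $d-1$.

Every other such path $y$ ends within $\ell$ of some $x_t^j$. Integrating (S4) backwards shows that $z=y-x^j$ satisfies $|z_s|\le c_1\ell$ for all $s$. Put $M_s=\nabla b_s^\ell(x_s^j)$. Applying (S6) to both paths gives

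$$
|\dot z_s-M_sz_s|\le C\big(\varepsilon_s\operatorname{tr}M_s+\beta_s(x_s^j)\big),\qquad0\le\operatorname{tr}M_s\le G_s(x_s^j).
$$

The component of $z_t$ normal to $H$ is at most $2\kappa\varepsilon$ in absolute value. Since $\int_0^te^{-I(s)}\operatorname{tr}M_s\,ds\le1$, Lemma S3 bounds the volume of the starting points associated with $j$ by

$$
C\ell^{d-1}\Big[\kappa\varepsilon+\varepsilon\min\Big(1,\int_{(t-\delta)_+}^tG_s(x_s^j)\,ds\Big)\Big].
$$

By Lemma S2, the sum over $j$ is at most $C(\kappa+\delta)\varepsilon=2C\kappa\varepsilon$, with $C$ independent of $\kappa$. Together with step (2), this proves the claim for $\varepsilon\le\varepsilon_*(\kappa)$.

**(4) Large tolerances.** Take first $\kappa=1$. Since $|D|=1$, we get a constant $C'$ such that, for every $r>0$, the starting points of paths with tolerance $r$ ending within $r$ of $H$ have measure at most $C'r$.

For general $\kappa$, decrease $\delta$ to $\kappa\min(1,\varepsilon_*(\kappa)/R_1)$. This only shrinks the family of paths. If $\varepsilon>\varepsilon_*(\kappa)$, a path in the statement is already within $\kappa\varepsilon+R_1\delta\le2\kappa\varepsilon$ of $H$ at time $(t-\delta)_+$. The preceding bound, with $r=2\kappa\varepsilon$, completes the proof. ∎

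### S1.4. Mass on hyperplanes

**Lemma S4.** *Let the profile be smooth in $q$, with bounded first and second derivatives. Transport a density $\rho_0$ by $b_s(x)=\int f_{s,\theta}(\theta\cdot x)\,\theta\,d\theta$. For every $t\le T$ and every hyperplane $H$, the resulting density satisfies*

$$
\rho_t(x)\le\sup_{B(x,C)}\rho_0,\qquad\int_H\rho_t\ge c\int_H\Big(\inf_{B(x,C)}\rho_0\Big)dx .
$$

*The constants do not depend on the bounds on the derivatives.*

*Proof.* Along a trajectory, $\rho_t(x_t)=\rho_0(x_0)\exp(-\int_0^t\operatorname{div}b_s(x_s)\,ds)$. The upper bound follows from $\operatorname{div}b\ge0$ and $|x_t-x_0|\le R_1T$.

For the lower bound, take $\kappa=1$ and $\varepsilon$ so small that $\operatorname{div}b\le G+1/T$. Apply Lemma S2 to the trajectories ending in a unit disc of $H$. The proportion of the disc on which $\int_0^t\operatorname{div}b_s(x_s)\,ds>2$ is at most $C_dR_1T$.

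The dilation $x\mapsto x/\varrho$ preserves the divergence and replaces the profile by $f(\varrho\,\cdot)/\varrho$. In a disc of radius $\varrho=2C_dR_1T$, the proportion is therefore at most $1/2$. So the mean of $\rho_t$ over the disc of radius $\varrho$ centered at $x\in H$ is at least $\frac12e^{-2}\inf_{B(x,C)}\rho_0$. Integrate over $x\in H$. ∎

## S2. Proof of Theorem 1

From now on, constants have the dependence stated in Section 3.2. Set

$$
Z_t=e^{t/d}X_t,\qquad U_t=\sqrt{2\lambda}\int_0^te^{s/d}\,dW_s,\qquad R_1=Re^{T/d}.
$$

Let $F_{t,\theta}$ be the distribution function of $\theta\cdot Z_t$, and put $S_{t,\theta}=Q_\theta\circ F_{t,\theta}$. Ranks are invariant under dilation, so (2) is equivalent to

$$
Z_t=Z_0+\int_0^te^{s/d}\int S_{s,\theta}(\theta\cdot Z_s)\,\theta\,d\theta\,ds+U_t .\tag{S8}
$$

Given $U$, the curve $Z-U$ is a path with zero tolerance for the profile

$$
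f^U_{s,\theta}(q)=e^{s/d}S_{s,\theta}(q+\theta\cdot U_s).
$$

Every exponential moment of $\|U\|=\sup_{t\le T}|U_t|$ is bounded uniformly in $\lambda\le\lambda_0$.

We also need some properties of $w$. Let $L$ be the Lipschitz constant of $\log w$. Being integrable and log-concave, $w$ decays exponentially. For $H=\{x:\theta\cdot x=q\}$, put $p_\theta(q)=\int_Hw$ and $\bar w_\theta(q)=\max_Hw$. Then $\log p_\theta$ is $L$-Lipschitz, and

$$
p_\theta\ge c\bar w_\theta,\qquad
\int_H\sqrt w\le\min\Big(C,\frac{2^{d-1}p_\theta(q)}{\sqrt{\bar w_\theta(q)}}\Big),\qquad
\min\Big(\int_{-\infty}^qp_\theta,\int_q^\infty p_\theta\Big)\le Cp_\theta(q).\tag{S9}
$$

For the first inequality, integrate over a unit disc around a maximizer $x_*\in H$. For the second, use exponential decay and $\sqrt{w(x)w(x_*)}\le w((x+x_*)/2)$. For the third, $p_\theta$ is log-concave by Prékopa's theorem, so its hazard rates are monotone and it suffices to consider the median. The medians lie in a fixed bounded interval, on which $p_\theta\ge c$.

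### S2.1. Existence and density bounds

Construct $Z^n$ successively on the intervals $[j/n,(j+1)/n]$. On each interval, solve (S8) with $S$ replaced by the map computed from $\operatorname{Law}(Z^n_{j/n})$, mollified with a kernel supported in $[-1/n,1/n]$. Applying Lemma S4 conditionally on $U$, and then averaging, shows that $Z_t^n$ has density at most $Cw$.

The curves $Z^n-U$ are $R_1$-Lipschitz. By tightness and Skorokhod's representation, we may assume that a subsequence of the $Z^n$ converges uniformly, almost surely, together with the driving Brownian motions. The limit $Z_t$ has density at most $Cw$. For fixed $(t,\theta)$, the projected distribution functions therefore converge uniformly.

The variable $F_{t,\theta}(\theta\cdot Z_t)$ is uniform, so it is almost surely a continuity point of $Q_\theta$. Dominated convergence now shows that $Z$ solves (S8). In the rest of this document, $F$, $S$ and $f^U$ refer to this solution.

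Set $\bar\tau=4R_1T+4$. In case (b), let $u_0$ be the smallest atom of $\nu$. Using the density bound, choose $q_0$ such that

$$
F_{t,\theta}(-q_0+\bar\tau)<u_0,\qquad F_{t,\theta}(q_0-\bar\tau)>1-u_0\qquad\text{for all }t,\theta .
$$

The lower bound of Lemma S4, applied on an event $\{\|U\|\le C\}$ of probability at least $1/2$, also passes to the limit. It gives

$$
F_{t,\theta}(q+a')-F_{t,\theta}(q+a)\ge c\,(a'-a)\,p_\theta(q),\qquad-\bar\tau\le a\le a'\le\bar\tau .\tag{S10}
$$

This holds for all $q$ in case (a), and for $|q|\le q_0$ in case (b).

### S2.2. Trapping sets

Let $\kappa\le1/4$ be a constant to be chosen in Lemma S5, and take $\delta$ from Proposition S1. For $\eta\in(0,\eta_0]$, put

$$
\varepsilon_t=\eta\,\kappa^{-1-t/\delta},\qquad\tau_t(\theta,q)=\min\big(\bar\tau,\ \varepsilon_t/\sqrt{\bar w_\theta(q)}\big).
$$

Define $\mathcal R=\{(\theta,q):\bar w_\theta(q)\ge\eta^2\}$ in case (a), and $\mathcal R=\{(\theta,q):|q|\le q_0\}$ in case (b). The constant $\eta_0\le1$ is chosen so that $\bar w\ge\eta^2$ on $\mathcal R$ in both cases.

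Call a family $(\tilde F_\theta)$ of distribution functions *$t$-close* if

$$
F_{t,\theta}(q-\tau_t)\le\tilde F_\theta(q)\le F_{t,\theta}(q+\tau_t)\qquad\text{on }\mathcal R .
$$

If $\tilde F$ is $t$-close and $w(z)\ge\eta^2$, then for every $\theta$,

$$
S_{t,\theta}(\theta\cdot z-r)\le Q_\theta\big(\tilde F_\theta(\theta\cdot z)\big)\le S_{t,\theta}(\theta\cdot z+r),\qquad r=\frac{\varepsilon_t}{\sqrt{w(z)}}.\tag{S11}
$$

When $(\theta,\theta\cdot z)\in\mathcal R$, this follows from $\bar w_\theta(\theta\cdot z)\ge w(z)$. Otherwise we are in case (b), with $|\theta\cdot z|>q_0$. Closeness at $\pm q_0$ then shows that the middle term equals $S_{t,\theta}(\theta\cdot z)$, because $Q_\theta$ is constant on $[0,u_0]$ and on $(1-u_0,1]$.

For $\omega=(Z_0,U)$, put

$$
\gamma(\omega)=\sup\{w(z)^{-1/2}:|z-Z_0|\le\|U\|+R_1T+1\}\ge1,
$$

and call $\omega$ *central* if $\eta\gamma(\omega)\le1$. Define $A_t(\omega)$ as follows.

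- For central $\omega$, it consists of the points $x_t+U_t$, where $x$ is a path from $Z_0$ for the profile $f^U$, with tolerance $2\varepsilon_s\gamma(\omega)$.
- Otherwise, it is the ball $\overline B(Z_0+U_t,R_1t)$.

The set $A_t^\eta=A_t+\overline B(0,\eta)$ is connected, contains $Z_t$, and has diameter at most $\bar\tau/2$. Put

$$
F^+_{t,\theta}(q)=\mathbb P\big(A_t^\eta\text{ meets }\{\theta\cdot z\le q\}\big),\qquad
F^-_{t,\theta}(q)=\mathbb P\big(A_t^\eta\subset\{\theta\cdot z\le q\}\big).
$$

Thus $F^-\le F\le F^+$. Being a path is a Borel condition, as one sees using the support function of $\mathcal V$. These events are therefore analytic or coanalytic, and hence universally measurable.

**Lemma S5.** *If $\kappa$ is small enough, then for all $\eta\le\eta_0$ and $t\le T$:*

1. *$F^+_{t,\theta}-F^-_{t,\theta}\le C\eta$ everywhere, and $\mathbb E\operatorname{diam}A_t^\eta\le C\eta$.*
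2. *On $\mathcal R$, we have $F_{t,\theta}(q-\tau_t/2)\le F^-_{t,\theta}(q)\le F^+_{t,\theta}(q)\le F_{t,\theta}(q+\tau_t/2)$.*

*Proof.* Fix $U$ and $H=\{\theta\cdot z=q\}$, and tile $\mathbb R^d$ by unit cubes $D$. Let $\gamma_D$ be the supremum of $\gamma(\cdot,U)$ on $D$. We claim that the points $Z_0\in D$ for which $A_t^\eta$ meets $H$ have measure at most $C\kappa\varepsilon_t\gamma_D$.

If all points of $D$ are central, apply Proposition S1 to $H-U_t$ with $\varepsilon=2\varepsilon_t\gamma_D$. This is allowed because $\varepsilon_s\le\kappa\varepsilon_t$ for $s\le t-\delta$, and $\eta\le\kappa\varepsilon_t$. If $D$ contains a noncentral point, then $|D|=1<\eta\gamma_D\le\kappa\varepsilon_t\gamma_D$. This proves the claim.

Only cubes within distance $R_1T+1$ of $H-U_t$ contribute. For these cubes,

$$
\sum_D\gamma_D\sup_D\rho_0\le Ce^{L\|U\|}\sum_D\sup_D\sqrt w\le Ce^{2L\|U\|}\int_H\sqrt w .
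$$

Averaging over $U$ and using connectedness, we obtain

$$
F^+_{t,\theta}(q)-F^-_{t,\theta}(q)\le\mathbb P(A_t^\eta\text{ meets }H)\le C\kappa\varepsilon_t\int_H\sqrt w,\tag{S12}
$$

where $C$ is independent of $\kappa$.

If $\tau_t=\bar\tau$, assertion 2 follows from the bound on the diameter. Otherwise, (S9) bounds the right-hand side of (S12) by $C\kappa\tau_tp_\theta(q)$. Assertion 2 then follows from (S10) when $\kappa$ is small enough.

Fix such a $\kappa$, so that $\varepsilon_t\le C\eta$. The first part of assertion 1 follows from (S12). Integrating (S12) over $q$ bounds the expected width of $A_t^\eta$ in direction $\theta$ by $C\eta$. Summing over the coordinate directions gives the second part. ∎

### S2.3. Uniqueness

Let $Z'$ be any solution of the rescaled equation, with its own marginal laws and with data $\omega$. Suppose that its projected distribution functions are $s$-close for all $s<t_0$, which is vacuous for $t_0=0$.

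For central $\omega$, (S11) shows that $Z'-U$ is a path on $[0,t_0]$ with tolerance $\varepsilon_s\gamma(\omega)$. Extending this path, we find that $Z_t'\in A_t^\eta(\omega)$ for $t\le t_0+\eta/(2R_1)$. For noncentral $\omega$, this inclusion is automatic. By Lemma S5, the projected distribution functions of $Z_t'$ are $t$-close at these times. By induction, $Z_t'\in A_t^\eta(\omega)$ throughout $[0,T]$.

Two solutions with the same data therefore satisfy $\mathbb E|Z_t'-Z_t''|\le C\eta$ for every $\eta\le\eta_0$, so they coincide. Coupling two solutions conditionally independently given $\omega$ proves uniqueness in law, and shows that the solution is a function of $\omega$. The same argument on $[0,t]$ gives adaptedness. Since $T$ and $\lambda_0$ are arbitrary, Theorem 1 follows. ∎

## S3. Proof of Theorem 2

Take $\eta=C_1\Gamma^{3/2}\Delta$, where $C_1$ is a large constant. The constants in steps (1)–(3) below do not depend on $C_1$.

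Since $0\preceq\Sigma_k\preceq I$, the matrix $I-h\Sigma_k$ is a contraction. Subtracting the Brownian motion in (3) gives

$$
\max_{k\le K}|\bar X_k^i|\le|X_0^i|+C\Big(1+\sup_{t\le T}|W_t^i|\Big).\tag{S13}
$$

In particular, second moments are bounded, and we may assume that $\eta\le\eta_0$. Below, "with high probability" means outside an event of probability at most $Ch^4$.

**(1) Decomposition of the drift.** Fix a particle and omit its index. Put $\bar Z_k=e^{kh/d}\bar X_k$, and let $\bar F_{k,\theta}$ be the projected distribution functions of the correspondingly dilated measure $\bar\mu_k$. Write $\hat v_k(\bar X_k)=-\Sigma_k\bar X_k+\hat B_k$. Let $\mathcal V^S$ denote the sets of Definition S1 for the profile $S$.

For $t\in[kh,(k+1)h)$, define $B_t$ as follows.

- For fresh directions, $B_t=\int Q_\theta(\bar F_{k,\theta}(\theta\cdot\bar Z_k))\,\theta\,d\theta$.
- For fixed directions, $B_t$ is the point of $\mathcal V_t^S(\bar Z_k,\varepsilon_tw(\bar Z_k)^{-1/2})$ nearest to $\hat B_k$, provided that $\bar F_k$ is $t$-close and $w(\bar Z_k)\ge\eta^2$. Otherwise, $B_t=\hat B_k$.

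In both cases $|B_t|\le R$. By (S11) or by construction,

$$
B_t\in\mathcal V_t^S\big(\bar Z_k,\varepsilon_tw(\bar Z_k)^{-1/2}\big)
\quad\text{if }\bar F_k\text{ is }t\text{-close and }w(\bar Z_k)\ge\eta^2 .\tag{S14}
$$

Define the remainder $\zeta_t$ by $\hat v_k(\bar X_k)=-\bar X_k/d+B_t+\zeta_t$. By (S13), with high probability,

$$
\|U\|+\max_{k\le K}|\bar X_k|\le C\Gamma .\tag{S15}
$$

For fresh directions, $\zeta$ is constant on each step and is an average of $N_\theta$ conditionally independent centered vectors. These are bounded by $C\Gamma$ until $|\bar X_k|$ exceeds the bound in (S15). By Azuma's inequality, with high probability,

$$
\Big|\sum_ja_j\zeta_{jh}\Big|\le C\Gamma^{3/2}N_\theta^{-1/2}\Big(\sum_ja_j^2\Big)^{1/2}\tag{S16}
$$

holds simultaneously for any prescribed collection of $O(1/h)$ deterministic sequences $(a_j)$.

For fixed directions, let $\xi_t$ be the largest absolute difference between the average over the sampled directions and the spherical integral, over the functions

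$$
\theta\mapsto(e\cdot\theta)_+S_{t,\theta}(\theta\cdot z+r)-(e\cdot\theta)_-S_{t,\theta}(\theta\cdot z-r),\qquad|e|\le1,\ z\in\mathbb R^d,\ r\ge0 .
$$

The spherical integral is the support function of $\mathcal V^S_t(z,r)$ at $e$. Hence (S11) implies $|\hat B_k-B_t|\le\xi_t$.

The functions $\theta\mapsto S_{t,\theta}(\theta\cdot z+r)$, for $(z,r)\in\mathbb R^{d+1}$, form a VC-subgraph class with index bounded in terms of $d$. Indeed, for given $(\theta,y)$, the condition $y<S_{t,\theta}(\theta\cdot z+r)$ defines a possibly trivial half-space of parameters. Bounded VC-subgraph classes have uniformly polynomial $L^2$ covering numbers, and this property is preserved by sums and products. For bounded classes with this property, the supremum of the empirical process has bounded second moment (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Thus $\mathbb E\xi_t^2\le C/N_\theta$.

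Changing one direction changes $\|\xi\|_{L^2(0,T)}$ by at most $C/N_\theta$. Apply McDiarmid's inequality to this norm and Hoeffding's inequality to $\Sigma_0-I/d$. For fixed directions, we obtain with high probability

$$
\|\zeta\|_{L^2(0,T)}\le C\Gamma^{3/2}N_\theta^{-1/2}.\tag{S17}
$$

**(2) Comparison with a Lipschitz curve.** Set $x_t=X_0+\int_0^te^{s/d}B_s\,ds$. By (3),

$$
\bar Z_{k+1}-\bar Z_k=e^{(k+1)h/d}\Big[\big(1-\tfrac hd-e^{-h/d}\big)\bar X_k+\int_{kh}^{(k+1)h}(B_s+\zeta_s)\,ds+\sqrt{2\lambda}\,(W_{(k+1)h}-W_{kh})\Big].
$$

Sum this identity. With high probability, the errors are bounded as follows.

- The first term contributes $O(h\Gamma)$.
- The remainder $\zeta$ contributes $O(\Gamma^{3/2}\Delta)$, by (S16) or (S17).
- Replacing $e^{(k+1)h/d}$ by $e^{s/d}$ in the other terms costs $O(h\Gamma)$.
- The oscillation of $x+U$ over each step is $O(h+\sqrt{\lambda h\Gamma})$.

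For $C_1$ large, we therefore have, with high probability,

$$
|\bar Z_k-x_t-U_t|\le\eta/2\qquad\text{for all }k\le K\text{ and }t\in[kh,(k+1)h]\cap[0,T].\tag{S18}
$$

Call a particle *good* if (S15) and (S18) hold. By Markov's inequality, the proportion of particles that are not good is at most $h^2$, outside an event of probability $Ch^2$.

**(3) Concentration and induction.** Let $\Omega_0=\{\omega:|Z_0|+\|U\|\le C\Gamma\}$, with $C$ from (S15). For $\omega\in\Omega_0$, all the trapping sets lie in a ball of radius $C'\Gamma$.

Since $\eta\ge h$, there is a deterministic family of at most $e^{C\Gamma}$ half-spaces with the following property. For each $(\theta,q)$, some member $P$ satisfies, inside this ball,

$$
\{\theta\cdot z\le q+\eta/2\}\subset P\subset\{\theta\cdot z<q+\eta\}.
$$

The event $\{\omega\in\Omega_0:A_{kh}(\omega)\text{ meets }P\}$ then has probability $\pi\le F^+_{kh,\theta}(q)$.

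The data $\omega_i=(X_0^i,U^i)$ are independent, and these events do not depend on the algorithm. By Bernstein's inequality and a union bound, with high probability every one of them has empirical frequency at most

$$
\pi+C\sqrt{\Gamma\pi(1-\pi)/N}+C\Gamma/N .
$$

We may replace $\pi$ by any $y\in[\pi,1]$, after increasing $C$, because $\pi(1-\pi)\le y(1-y)+(y-\pi)$. Let $\mathcal E$ be the event on which these bounds hold and at most a proportion $h^2$ of the particles are not good. Then $\mathbb P(\mathcal E^c)\le Ch^2$.

We show by induction that, on $\mathcal E$, $\bar F_k$ is $t$-close for all $t\in[kh,(k+1)h]\cap[0,T]$. Suppose this holds for the indices below $k$.

For a good central particle, (S18) gives $w(\bar Z_j)\ge\gamma(\omega)^{-2}\ge\eta^2$ for all $j$. By (S14) and (S18), its curve $x$ is a path on $[0,kh]$ for $f^U$, with tolerance $\varepsilon_s\gamma+\eta/2\le2\varepsilon_s\gamma$. For a noncentral particle, $x_{kh}+U_{kh}\in A_{kh}(\omega)$ automatically. Every good particle thus satisfies

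$$
\bar Z_k\in A_{kh}(\omega)+\overline B(0,\eta/2).\tag{S19}
$$

Consequently, for all $(\theta,q)$ and all $y\in[F^+_{kh,\theta}(q),1]$,

$$
\bar F_{k,\theta}(q)\le y+C\sqrt{\Gamma y(1-y)/N}+C\Gamma/N+Ch^2 .\tag{S20}
$$

Using the opposite half-spaces gives the symmetric lower bound, for $y\in[0,F^-_{kh,\theta}(q)]$.

Now let $(\theta,q)\in\mathcal R$, and abbreviate $\tau=\tau_{kh}(\theta,q)$, $p=p_\theta(q)$ and $\bar w=\bar w_\theta(q)$. Since $\kappa\le1/4$, $\bar\tau\ge4$ and $\eta^2\le\bar w\le1$, we have $\tau\ge4\eta/\sqrt{\bar w}\ge4\eta$.

By Lemma S5, we may take $y=F_{kh,\theta}(q+\tau/2)$. The density bound and (S9) give $y(1-y)\le Cp$. For $t$ in the current step, $\mathbb P(|Z_t-Z_{kh}|>\eta)\le Ch^4$. Therefore

$$
\bar F_{k,\theta}(q)\le F_{t,\theta}(q+3\tau/4)+\frac C{C_1}\big(\eta\sqrt p+\eta^2\big).
$$

On the other hand, (S10) and $p\ge c\bar w\ge c\eta^2$ give

$$
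F_{t,\theta}(q+\tau)-F_{t,\theta}(q+3\tau/4)\ge c\,\frac{\eta p}{\sqrt{\bar w}}\ge c\big(\eta\sqrt p+\eta^2\big).
$$

For $C_1$ large, it follows that $\bar F_{k,\theta}(q)\le F_{t,\theta}(q+\tau)$. The lower bound is symmetric, and $\tau\le\tau_t$. This completes the induction.

For $N=\infty$, the same induction applies with $\mathcal E$ the whole space. In that case, (S20) follows directly by taking probabilities in (S19).

**(4) Conclusion.** Take $y=F^\pm_{kh,\theta}(q)$ in (S20) and its counterpart. Lemma S5 gives $|\bar F_{k,\theta}(q)-F_{kh,\theta}(q)|\le C\eta$ on $\mathcal E$, for all $k,\theta,q$. This bounds the first term in the theorem.

On $\mathcal E$, a good particle $\bar Z_k$ and its exact counterpart $Z_{kh}$ both lie in $A^\eta_{kh}(\omega)$. The complementary event has probability at most $Ch^2$. By Lemma S5, (S13) and the Cauchy–Schwarz inequality,

$$
\mathbb E|\bar Z_k-Z_{kh}|\le C\eta+Ch\le C\eta .
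$$

This bounds the second term. ∎

## S4. Proof of Theorem 3

We keep the preceding notation and may again assume that $\eta\le\eta_0$. Fix $1\le k\le K$ and consider the first particle. We use the filtration generated by the Brownian motions, with all initial points and directions known at time zero.

For fixed directions, put $\tilde\zeta=\zeta$. For fresh directions, spread each remainder over the time that is left:

$$
\tilde\zeta_t=\sum_{j\le t/h}\frac{\zeta_{jh}}{k-j},\qquad t<kh .
$$

In both cases $\int_0^{kh}\tilde\zeta_t\,dt=\int_0^{kh}\zeta_t\,dt$. Hence the adapted process

$$
\tilde X_t=X_0+\int_0^t\Big(-\frac{\bar X_{\lfloor s/h\rfloor}}d+B_s+\tilde\zeta_s\Big)ds+\sqrt{2\lambda}\,W_t
$$

satisfies $\tilde X_{kh}=\bar X_k$. With high probability,

$$
\sup_{t\le kh}|\tilde X_t-\bar X_{\lfloor t/h\rfloor}|\le C\eta,\qquad\int_0^{kh}|\tilde\zeta_t|^2\,dt\le C\Gamma\eta^2 .\tag{S21}
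$$

For fixed directions, this follows from (S17) and the oscillation bound for $W$. For fresh directions, $\bar X_n-\tilde X_{nh}$ is a combination of the $\zeta_{jh}$ with coefficients in $[0,h]$, so (S16) applies. It also gives $|\tilde\zeta_{nh}|^2\le C\Gamma^3/(N_\theta(k-n))$, and summing over $n$ proves the second bound.

Let $u_t$ be the drift of $\tilde X$ minus $v(\tilde X_t,\mu_t)$. For the profile $S$, set $G_t^0=\sup_{r>0}g_t^r$, and define

$$
\Psi_t(x)=C\min\Big(1,\frac{\eta\,(1+G_t^0(z))}{\sqrt{w(z)}}\Big),\qquad z=e^{t/d}x .
$$

On $\mathcal E$, when (S15) and (S21) hold, we have

$$
|u_t|\le|\tilde\zeta_t|+\Psi_t(\tilde X_t).\tag{S22}
$$

To see this, put $j=\lfloor t/h\rfloor$ and $z=e^{t/d}\tilde X_t$, so that $|z-\bar Z_j|\le C\eta$. The difference between $B_t$ and $\int S_{t,\theta}(\theta\cdot z)\,\theta\,d\theta$ is always at most $2R$. If $w(\bar Z_j)\ge\eta^2$, then (S14) and (S1) also bound it by $C\eta w(z)^{-1/2}G_t^0(z)$. Otherwise $\eta w(z)^{-1/2}\ge c$, and the first bound suffices. The linear part of the drift contributes $O(\eta)$.

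Apply (S5) to Lebesgue measure on a unit cube $D$, with $\kappa=1$, and let $\varepsilon\to0$. This gives $\|G_t^0\|_{L^2(D)}\le C$. Since $Z_t$ has density at most $Cw$, for $C'$ large,

$$
\int\Psi_t^2\,d\mu_t\le C\eta^2\int_{|z|\le C'\Gamma}(1+G_t^0)^2\,dz+C\int_{|z|>C'\Gamma}w\,dz\le C\Gamma^d\eta^2 .\tag{S23}
$$

Let $\sigma$ be the first time at which $\int_0^t(|u_s|-\Psi_s(\tilde X_s))_+^2\,ds$ exceeds the bound $C\Gamma\eta^2$ of (S21), capped at $kh$. By (S22), $\mathbb P(\sigma<kh)\le Ch^2$.

Let $Y$ equal $\tilde X$ until time $\sigma$, and afterwards solve

$$
dY_t=v(Y_t,\mu_t)\,dt+\sqrt{2\lambda}\,dW_t ,
$$

on an enlarged space if necessary. The drift of this equation is a linear function plus a bounded Borel function, so it is well posed in law by Girsanov's theorem.

The integral $\int_0^\sigma|u_t|^2\,dt$ is bounded, so Novikov's condition holds. There is therefore a probability measure $\mathbb Q$ under which the additional drift $u_t\mathbf 1_{t\le\sigma}$ disappears. Under $\mathbb Q$, the variable $Y_t$ has law $\mu_t$. By (S23),

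$$
\operatorname{KL}(\mathbb Q\,\|\,\mathbb P)=\frac1{4\lambda}\,\mathbb E_{\mathbb Q}\int_0^\sigma|u_t|^2\,dt
\le\frac C\lambda\Big(\Gamma\eta^2+\int_0^{kh}\!\!\int\Psi_t^2\,d\mu_t\,dt\Big)\le\frac{C\Gamma^d\eta^2}\lambda .
$$

Under $\mathbb P$, we have $Y_{kh}=\bar X_k$ unless $\sigma<kh$. Pinsker's inequality gives

$$
\|\operatorname{Law}(\bar X_k)-\mu_{kh}\|_{\rm TV}\le Ch^2+C\Gamma^{d/2}\eta/\sqrt\lambda .
$$

Substituting $\eta=C_1\Gamma^{3/2}\Delta$ and using $\lambda\le\lambda_0$ proves the theorem. ∎

## S5. Proof of Corollary 1

With fresh directions and $N\ge1/h$, we have $\Delta\le C\sqrt h$. For $h=c\varepsilon^2/\log^3(e/\varepsilon)$ with $c\le1$, we also have $\Gamma\le C\log(e/c)\log(e/\varepsilon)$. The bound of Theorem 2 is thus at most $C\sqrt c\,\log^{3/2}(e/c)\,\varepsilon$, which is at most $\varepsilon$ when $c$ is small enough. ∎
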